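\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dom}{\operatorname{dom}}

\title{An Elementary Convergence Proof for an Observer of Linear
Conservation Laws with Lipschitz Boundary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ferrante and Cristofaro on boundary observers is revisited. It
concerns linear conservation laws with constant positive speeds, driven at the
boundary by an ODE with a globally Lipschitz nonlinearity. It states that two
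matrix inequalities imply exponential decay of the estimation error in the
$\mathcal{L}^2$ norm. A short self-contained proof is given, for all mild
solutions and with the original constants. The Lyapunov functional is evaluated
on a time average of the error, which is regular by the very definition of a
solution. No semigroup, well-posedness theorem, regularity theorem, or
approximation of the initial state is used.
\end{abstract}

\section{Introduction}
Flows in channels, pipelines, and road networks are commonly modeled by
hyperbolic conservation laws \cite{BC}. Sensors usually sit at the ends of the
domain, so the interior state has to be reconstructed by an observer. The
convergence of such observers is often established with the exponentially
weighted Lyapunov functionals of \cite{CAB}.

If the boundary values are generated by an ODE, the state of that ODE must be
estimated too. Stable boundary dynamics are treated through matrix inequalities
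in \cite{CWPD}. Possibly unstable linear dynamics are handled in \cite{FC19} by
a functional with a cross term between the PDE and ODE states; see also
\cite{FCP}. Ferrante and Cristofaro extended this design to Lipschitz nonlinear
boundary dynamics in \cite[Theorem~1]{FC}.

The only proof of that theorem known to us is the one sketched in \cite{FC}. It
first needs the linear part of the dynamics, which contains an unbounded trace
term, to generate a $\mathcal{C}_0$-semigroup. Solutions are then identified
with those of a variation of constants formula, and two theorems on semilinear
equations \cite{Pazy} supply classical solutions for compatible initial states.
The Lyapunov functional is differentiated along these by means of an identity
from \cite{FC19}. A density argument finally covers the other solutions. Work on
neighboring models likewise relies on semigroup generation \cite{CF} or on
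density \cite{Hayat}.

In this paper we prove the same theorem by calculus alone. The definition of a
solution in \cite{FC}, written at times $t+h$ and $t$ and subtracted, says that
the average of the error over $[t,t+h]$ is a classical solution of a forced
linear equation. One integration by parts gives a Lyapunov inequality for this
average, and $h\to0$ gives the theorem. Of the steps listed above only the
Lyapunov computation remains, and we carry it out in full.

The tools are known. The functional and the multiplier for the Lipschitz bound
are those of \cite{FC}. The averages are Steklov's, a standard device in energy
estimates for weak solutions \cite{LSU}, and it is well known that integration
in time regularizes mild solutions of linear equations
\cite[Section~3.1]{ABHN}. The closest argument we know in systems theory is due
to Reis \cite[Theorem~3.5 and Proposition~3.7]{Reis}, who obtains dissipation
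inequalities for linear systems by mollifying in time. There, semigroup
generation is assumed and generalized trajectories are defined as limits of
classical ones. Our contribution is to observe that, for the nonlinear problem
of \cite{FC}, averaging makes all such preliminary theory unnecessary.

Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:main}
contains the theorem and its entire proof. Section~\ref{sec:example} gives an
example with a discontinuous solution, and Section~\ref{sec:conclusion}
concludes.

\subsection*{Notation}
We write $\mathsf{S}^n$ for the real symmetric $n\times n$ matrices and
$\mathsf{D}^n_+$ for the diagonal positive definite ones. We set
$\He(A)=A+A\tr$, use $\succ$ and $\prec$ for definiteness, and mark blocks
determined by symmetry with $\bullet$. The Euclidean norm is $|\cdot|$. Elements
of the Sobolev space $\mathcal{H}^1(0,1;\R^n)$ are identified with their
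absolutely continuous representatives on $[0,1]$. A dot denotes the derivative
in the time $t$, and a prime the derivative in the space variable $z$.

\section{Problem Formulation}
\label{sec:problem}
The plant of \cite{FC} is formally given, for $t>0$ and $z\in(0,1)$, by
\[
\partial_t x+\Lambda\partial_z x=0,\qquad x(t,0)=C\chi(t),\qquad
\dot\chi=A\chi+B\Psi(Z\chi),\qquad y(t)=Mx(t,1).
\]
Here $x(t,z)\in\R^{n_x}$, $\chi(t)\in\R^{n_\chi}$, $y(t)\in\R^{n_y}$,
$\Lambda\in\mathsf{D}_+^{n_x}$, and $A,B,C,M,Z$ are real matrices of compatible
sizes. The map $\Psi\colon\R^{n_z}\to\R^{n_l}$ is globally Lipschitz with
constant $\ell>0$. The observer, with gain $L\in\R^{n_\chi\times n_y}$, is
\[
\partial_t\hat x+\Lambda\partial_z\hat x=0,\qquad \hat x(t,0)=C\hat\chi(t),\qquad
\dot{\hat\chi}=A\hat\chi+B\Psi(Z\hat\chi)+L\bigl(y-M\hat x(t,1)\bigr).
\]
The errors $\ep\coloneqq x-\hat x$ and $\eta\coloneqq\chi-\hat\chi$ then obey
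\[
\partial_t\ep+\Lambda\partial_z\ep=0,\qquad \ep(t,0)=C\eta(t),\qquad
\dot\eta=A\eta-LM\ep(t,1)+B\rho(\chi,\eta),
\]
where $\rho(\chi,\eta)\coloneqq\Psi(Z\chi)-\Psi(Z(\chi-\eta))$ is continuous and
satisfies
\begin{equation}\label{eq:sector}
|\rho(\chi,\eta)|\le\ell\,|Z\eta|.
\end{equation}

\subsection{Abstract Formulation}
Let $\mathcal{E}\coloneqq\mathcal{L}^2(0,1;\R^{n_x})\times\R^{n_\chi}$, with
$\|(u,v)\|^2\coloneqq\int_0^1|u|^2dz+|v|^2$. On the subspace
\[
\mathcal{D}\coloneqq\{(u,v)\in\mathcal{H}^1(0,1;\R^{n_x})\times\R^{n_\chi}
\colon u(0)=Cv\}
\]
define the linear maps
\[
\mathcal{A}_P(u,v)\coloneqq(-\Lambda u',\,Av),\qquad
\mathcal{A}_O(u,v)\coloneqq(-\Lambda u',\,Av-LMu(1)).
\]
Let $\mathcal{F}\coloneqq\operatorname{diag}(\mathcal{A}_P,\mathcal{A}_O)$, with
domain $\mathcal{D}\times\mathcal{D}$, and let
$f(\chi,\eta)\coloneqq(0,\,B\Psi(Z\chi),\,0,\,B\rho(\chi,\eta))$. We use the
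notion of solution of \cite[Definition~1]{FC}.

\begin{definition}\label{def:sol}
A (mild) solution is a continuous map
$\varphi=(x,\chi,\ep,\eta)\colon\mathcal{I}\to\mathcal{E}\times\mathcal{E}$, on
an interval $\mathcal{I}\subset[0,\infty)$ with $0\in\mathcal{I}$, such that for
every $t\in\mathcal{I}$
\begin{equation}\label{eq:mild}
\int_0^t\varphi(s)\,ds\in\mathcal{D}\times\mathcal{D},\qquad
\varphi(t)=\varphi(0)+\mathcal{F}\int_0^t\varphi(s)\,ds
+\int_0^tf(\chi(s),\eta(s))\,ds.
\end{equation}
It is maximal if no solution properly extends it.
\end{definition}

\subsection{Existence and uniqueness of solutions}
The next statement, which is part of \cite[Proposition~1]{FC}, is background and
\emph{is not used in the proof of Theorem~\ref{thm:main}}. The Appendix shows
that it does not require semigroups either.

\begin{proposition}\label{prop:exist}
For every gain $L$ and every initial state in $\mathcal{E}\times\mathcal{E}$
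there is exactly one maximal solution, and its domain is $[0,\infty)$.
\end{proposition}

We denote the error component of a solution by $w\coloneqq(\ep,\eta)$. Its norm
$\|w\|$ is the distance from $\varphi$ to the set
$\mathscr{A}=\{\ep=0,\ \eta=0\}$, written $|\varphi|_{\mathscr{A}}$ in
\cite{FC}. The design problem is the following.

\begin{problem}\label{prob}
Find $L$ and $\kappa,\lambda>0$ such that every solution $\varphi$ satisfies
\begin{equation}\label{eq:GES}
\|w(t)\|\le\kappa e^{-\lambda t}\|w(0)\|\qquad\forall t\in\dom\varphi.
\end{equation}
\end{problem}

\section{Sufficient Conditions for Observer Convergence}
\label{sec:main}
For a continuous function $g$ of time and $h>0$, put
\[
g_h(t)\coloneqq\frac1h\int_t^{t+h}g(s)\,ds.
\]
The following observation provides all the regularity that we need.

\begin{fact}\label{fact:avg}
Let $\varphi$ be a solution whose domain contains $[0,T+h]$, where $T,h>0$, and
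let $r(t)\coloneqq\rho(\chi(t),\eta(t))$. Then
$w_h\in\mathcal{C}^1([0,T],\mathcal{E})$ and, for all $t\in[0,T]$,
\[
w_h(t)\in\mathcal{D},\qquad \dot w_h(t)=\mathcal{A}_Ow_h(t)+(0,Br_h(t)).
\]
\end{fact}
\begin{proof}
As $w$ is continuous, $w_h$ is $\mathcal{C}^1$ with
$\dot w_h(t)=(w(t+h)-w(t))/h$. Subtract \eqref{eq:mild} at $t$ from
\eqref{eq:mild} at $t+h$ and divide by $h$, using that $\mathcal{D}$ is a
subspace and $\mathcal{A}_O$ is linear.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{FC}}]\label{thm:main}
Let $P_1\in\mathsf{D}_+^{n_x}$, $P_2\in\R^{n_\chi\times n_x}$,
$P_3\in\mathsf{S}^{n_\chi}$, $L\in\R^{n_\chi\times n_y}$, $\iota\ge0$, and
$\mu>0$. Set
\[
\mathbb{G}(z)\coloneqq
\begin{bmatrix}e^{-\mu z}P_1&P_2\tr\\ \bullet&P_3\end{bmatrix},
\]
\[
\mathbb{K}\coloneqq\begin{bmatrix}
-\mu e^{-\mu}\Lambda P_1&-P_2\tr LM&P_2\tr A&P_2\tr B\\
\bullet&-e^{-\mu}\Lambda P_1&-\Lambda P_2\tr-M\tr L\tr P_3&0\\
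\bullet&\bullet&\He(P_3A+P_2\Lambda C)+C\tr\Lambda P_1C+\iota\ell^2Z\tr Z&P_3B\\
\bullet&\bullet&\bullet&-\iota\mathbf{I}
\end{bmatrix}.
\]
If $\mathbb{G}(1)\succ0$ and $\mathbb{K}\prec0$, then every solution, maximal or
not, satisfies \eqref{eq:GES} with
\[
\lambda=\frac{\alpha_3}{2\alpha_2},\qquad
\kappa=\sqrt{\frac{\alpha_2}{\alpha_1}},
\]
where $\alpha_1\coloneqq\lambda_{\min}(\mathbb{G}(1))$,
$\alpha_2\coloneqq\lambda_{\max}(\mathbb{G}(0))$, and
$\alpha_3\coloneqq|\lambda_{\max}(\mathbb{K})|$.
\end{theorem}

\begin{proof}
Since $\mathbb{G}(1)\preceq\mathbb{G}(z)\preceq\mathbb{G}(0)$ on $[0,1]$, the
quadratic form
\[
V(u,v)\coloneqq\int_0^1\bigl(e^{-\mu z}u\tr P_1u+2v\tr P_2u+v\tr P_3v\bigr)dz
\]
satisfies $\alpha_1\|\cdot\|^2\le V\le\alpha_2\|\cdot\|^2$ on $\mathcal{E}$. It
therefore suffices to show that
\begin{equation}\label{eq:goal}
e^{2\lambda T}V(w(T))\le V(w(0))\qquad\forall T\in\dom\varphi.
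\end{equation}
The case $T=0$ is trivial, and by continuity we may take $T$ in the interior of
$\dom\varphi$.

Let $h>0$ be such that $T+h\in\dom\varphi$. For $t\in[0,T]$ write
$(u,v)=w_h(t)$. By Fact~\ref{fact:avg}, $u\in\mathcal{H}^1$ and
\begin{equation}\label{eq:uv}
\dot u=-\Lambda u',\qquad u(0)=Cv,\qquad \dot v=Av-LMu(1)+Br_h.
\end{equation}
Introduce the flux
\[
q(z)\coloneqq e^{-\mu z}u(z)\tr\Lambda P_1u(z)+2v\tr P_2\Lambda u(z).
\]
It is absolutely continuous and, because $\Lambda$ and $P_1$ are diagonal,
\[
2\bigl(e^{-\mu z}u\tr P_1+v\tr P_2\bigr)\dot u
=-q'-\mu e^{-\mu z}u\tr\Lambda P_1u.
\]
The product rule for the bounded quadratic form $V$ thus gives
\begin{equation}\label{eq:Vdot}
\frac{d}{dt}V(w_h)=\int_0^1\Bigl(q(0)-q(1)-\mu e^{-\mu z}u\tr\Lambda P_1u
+2(P_2u+P_3v)\tr\dot v\Bigr)dz.
\end{equation}
Now let $\xi(z)\coloneqq(u(z),u(1),v,r_h)$ and
$\sigma_h\coloneqq\iota\bigl(|r_h|^2-\ell^2|Z\eta_h|^2\bigr)$. Multiplying out
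the blocks of $\mathbb{K}$ and using \eqref{eq:uv}, we have
\begin{align*}
\xi\tr\mathbb{K}\xi+\sigma_h={}&
\underbrace{v\tr C\tr\Lambda P_1Cv+2v\tr P_2\Lambda Cv}_{q(0)}
-\underbrace{\bigl(e^{-\mu}u(1)\tr\Lambda P_1u(1)
+2v\tr P_2\Lambda u(1)\bigr)}_{q(1)}\\
&-\mu e^{-\mu}u\tr\Lambda P_1u
+2(P_2u+P_3v)\tr\underbrace{\bigl(Av-LMu(1)+Br_h\bigr)}_{\dot v}.
\end{align*}
This is at least the integrand in \eqref{eq:Vdot}, since
$e^{-\mu}\le e^{-\mu z}$ and $\Lambda P_1\succ0$. Moreover,
$\xi\tr\mathbb{K}\xi\le-\alpha_3(|u|^2+|v|^2)$. Hence
\[
\frac{d}{dt}V(w_h)\le-\alpha_3\|w_h\|^2+\sigma_h\le-2\lambda V(w_h)+\sigma_h,
\]
which integrates to
\begin{equation}\label{eq:int}
e^{2\lambda T}V(w_h(T))\le V(w_h(0))+\int_0^Te^{2\lambda t}\sigma_h(t)\,dt.
\end{equation}
Finally, let $h\to0$. As $w$ and $r$ are continuous, $w_h\to w$ and $r_h\to r$
uniformly on $[0,T]$. So $\sigma_h$ tends uniformly to
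$\iota(|r|^2-\ell^2|Z\eta|^2)$, which is nonpositive by \eqref{eq:sector}. Thus
\eqref{eq:int} yields \eqref{eq:goal}.
\end{proof}

\begin{remark}
The order of the steps matters. The boundary value $u(1)$ is not controlled by
the norm of $\mathcal{E}$, so it is discarded, through $\mathbb{K}\prec0$,
\emph{before} the limit. The constraint $|r|\le\ell|Z\eta|$ is not convex and
need not survive averaging, so it is used \emph{after} the limit. In between,
\eqref{eq:int} involves only averages of continuous functions. The average $w_h$
never has to solve the nonlinear equation, which is why no existence or
continuous dependence result is needed.
\end{remark}

\begin{remark}
The regularity step in \cite{FC} treats $f$ as a map into $\dom\mathcal{F}$.
However, $(0,B\Psi(Z\chi))\in\mathcal{D}$ only if $CB\Psi(Z\chi)=0$. In general
that route therefore calls for a different regularity result, such as the one
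for Lipschitz perturbations in reflexive spaces \cite[Section~6.1]{Pazy}. The
issue does not arise in the proof above.
\end{remark}

\section{Numerical Example}
\label{sec:example}
Take all dimensions equal to one, with $\Lambda=16$, $A=0$, $B=C=M=Z=1$, and
$\Psi(s)=|s|$, so that $\ell=1$. The boundary dynamics $\dot\chi=|\chi|$ are
unstable. The choice $P_1=\frac14$, $P_2=-\frac14$, $P_3=1$, $L=4$, $\iota=2$,
$\mu=\ln2$ gives
\[
\mathbb{G}(1)=\begin{bmatrix}1/8&-1/4\\-1/4&1\end{bmatrix},\qquad
\mathbb{K}=\begin{bmatrix}
-2\ln2&1&0&-1/4\\ 1&-2&0&0\\ 0&0&-2&1\\ -1/4&0&1&-2
\end{bmatrix}.
\]
The first matrix has positive trace and determinant. The second is strictly
diagonally dominant with negative diagonal. Hence Theorem~\ref{thm:main}
applies.

From the initial state $(x,\chi,\ep,\eta)=(0,0,0,1)$ the plant stays at rest
and, for $0<t<1/16$,
\[
\eta(t)=e^{-t},\qquad
\ep(t,z)=\begin{cases}e^{-t+z/16},&z<16t,\\ 0,&z>16t.\end{cases}
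\]
The error has a jump at $z=16t$, so $w(t)\notin\mathcal{D}$ and the solution is
not classical. For small $h$, the average $\ep_h(t)$ replaces this jump by a
continuous ramp of width $16h$, to which \eqref{eq:Vdot} applies.

\section{Conclusion}
\label{sec:conclusion}
We proved the convergence theorem of Ferrante and Cristofaro under its original
hypotheses and with its original constants. The proof works on the given mild
solution and consists of a time average, an integration by parts, and a uniform
limit. It uses only the continuity of $\rho$ and the bound \eqref{eq:sector}
from the nonlinearity. The design conditions are unchanged, so solving them for
$L$ still involves a bilinear matrix inequality.

\appendix[Proof of Proposition~\ref{prop:exist}]
Given $u_0\in\mathcal{L}^2(0,1;\R^{n_x})$ and a continuous
$g\colon\mathcal{I}\to\R^{n_x}$, we first look for a continuous
$u\colon\mathcal{I}\to\mathcal{L}^2(0,1;\R^{n_x})$ whose primitive
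$U(t)=\int_0^tu(s)\,ds$ satisfies
\[
U(t)\in\mathcal{H}^1,\qquad U(t)(0)=\int_0^tg(s)\,ds,\qquad
u(t)=u_0-\Lambda U(t)'.
\]
Write $\Lambda=\operatorname{diag}(c_i)$ and extend $g_i$ to $(-1/c_i,0)$ by
$g_i(s)=u_{0,i}(-c_is)$. Then $u_i(t)(z)=g_i(t-z/c_i)$ is a solution, because
translations are continuous in $\mathcal{L}^2$ and
$U_i(t)(z)=\int_{-z/c_i}^{t-z/c_i}g_i(s)\,ds$. It is the only one. Indeed, as in
Fact~\ref{fact:avg}, the difference $d$ of two solutions satisfies
$\dot d_h=-\Lambda d_h'$ and $d_h(t)(0)=0$. Hence
\[
\frac{d}{dt}\|d_h(t)\|_{\mathcal{L}^2}^2=-d_h(t)(1)\tr\Lambda\,d_h(t)(1)\le0,
\]
and $h\to0$ gives $\|d(t)\|_{\mathcal{L}^2}\le\|d(0)\|_{\mathcal{L}^2}=0$.

Apply this to $x$ with $g=C\chi$ and to $\ep$ with $g=C\eta$. Then
\eqref{eq:mild} reduces to the globally Lipschitz ODE for $\chi$, which has a
unique global solution, together with
\[
\eta(t)=\eta(0)+\int_0^t\bigl(A\eta+B\rho(\chi,\eta)-LMb\bigr)ds,\qquad
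b_i(s)\coloneqq g_i(s-1/c_i),
\]
where $g$ is $C\eta$ extended by means of $\ep(0)$. On each successive interval
of length $\min_i1/c_i$, the function $b$ is already known and square
integrable. Since $\rho$ is globally Lipschitz in $\eta$, uniformly in $\chi$,
Picard iteration gives a unique continuous $\eta$ on that interval, and on each
of its initial subintervals. Thus there is a solution on $[0,\infty)$, and every
solution with the same initial state is a restriction of it.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ABHN}
W.~Arendt, C.~J.~K. Batty, M.~Hieber, and F.~Neubrander.
\emph{Vector-valued Laplace Transforms and Cauchy Problems}.
Birkh\"auser, second edition, 2011.

\bibitem{BC}
G.~Bastin and J.-M. Coron.
\emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}.
Birkh\"auser, 2016.

\bibitem{CWPD}
F.~Castillo, E.~Witrant, C.~Prieur, and L.~Dugard.
Boundary observers for linear and quasi-linear hyperbolic systems with
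application to flow control.
\emph{Automatica}, 49(11):3180--3188, 2013.

\bibitem{CAB}
J.-M. Coron, B.~d'Andr\'ea-Novel, and G.~Bastin.
A strict Lyapunov function for boundary control of hyperbolic systems of
conservation laws.
\emph{IEEE Transactions on Automatic Control}, 52(1):2--11, 2007.

\bibitem{CF}
A.~Cristofaro and F.~Ferrante.
Unknown input observer design for a class of semilinear hyperbolic systems with
dynamic boundary conditions. arXiv:2211.16859, 2022.

\bibitem{FC19}
F.~Ferrante and A.~Cristofaro.
Boundary observer design for coupled ODEs--hyperbolic PDEs systems.
In \emph{Proceedings of the European Control Conference}, pages 2418--2423, 2019.

\bibitem{FC}
F.~Ferrante and A.~Cristofaro.
Observer design for systems of conservation laws with Lipschitz nonlinear
boundary dynamics.
In \emph{Proceedings of the American Control Conference}, 2020.
Revised version: arXiv:2101.06719.

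\bibitem{FCP}
F.~Ferrante, A.~Cristofaro, and C.~Prieur.
Boundary observer design for cascaded ODE--hyperbolic PDE systems: A matrix
inequalities approach.
\emph{Automatica}, 119:109027, 2020.

\bibitem{Hayat}
A.~Hayat.
Global exponential stability and input-to-state stability of semilinear
hyperbolic systems for the $L^2$ norm. arXiv:2011.12682, 2020.

\bibitem{LSU}
O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva.
\emph{Linear and Quasi-linear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{Pazy}
A.~Pazy.
\emph{Semigroups of Linear Operators and Applications to Partial Differential
Equations}. Springer, 1983.

\bibitem{Reis}
T.~Reis.
The infinite-dimensional dissipation inequality. arXiv:2508.18436, 2025.
\end{thebibliography}
\end{document}
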